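# Dynamic transfer learning bounds without a hypothesis complexity term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for dynamic transfer learning combine historical training errors, empirical divergences between tasks, an ideal joint error, and a statistical remainder. In the bound of Wu and He (2022), with $m$ examples per task and VC dimension $d$, the remainder has order $\sqrt{(d\log m+\log(1/\delta))/m}$. We show that the dimension can be removed. For a bounded metric loss, weights fixed in advance, and a newest sample independent of the history, their bound holds for every hypothesis class with remainder $\sqrt{2\log(2/\delta)/m}$. If a mixture of historical tasks is instead selected from a family $W$ after seeing the newest sample, $d$ can be replaced by a geometric quantity $E_W(m)$ that depends only on $W$ and $m$. For binary classification and $\delta$ below an absolute constant, we prove that the smallest valid data-independent remainder is
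$$\Theta\Big(\min\Big\{1,\sqrt{\big(\min\{d,E_W(m)\}+\log(1/\delta)\big)/m}\Big\}\Big)$$
for every $W$, $d$ and $m$. We evaluate $E_W(m)$ for meta-pair selection, sliding windows and sparse mixtures.

**Keywords:** transfer learning, dynamic environment, task scheduler, generalization bound, convex separation

## 1. Introduction

Transfer learning uses related tasks to predict on a target task that lacks labels. In its dynamic form, a source task $\mathcal D_0$ is followed by target tasks $\mathcal D_1,\dots,\mathcal D_{N+1}$, and the goal is to predict on the newest one. To allow for sudden shifts, Wu and He (2022, Theorem 4.1) place weights $w_{ij}$ on all *meta-pairs* of time stamps $i<j$. For a binary class of VC dimension $d$, they prove that with probability at least $1-\delta$,

$$\epsilon_{N+1}(h)\le\sum_{i<j}w_{ij}\big(\hat\epsilon_i(h)+\eta_{ij}\hat d_{ij}\big)+O\Big(\lambda+\sqrt{\frac{d\log(2m)+\log(2/\delta)}{m}}\Big).\tag{1}$$

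Here $\hat d_{ij}$ is an empirical $\mathcal H\Delta\mathcal H$-divergence, the $\eta_{ij}$ are explicit coefficients, and $\lambda=\min_h\sum_{i=0}^{N+1}\epsilon_i(h)$.

This bound has two limitations. It is vacuous when $d$ exceeds $m$, whatever the observed divergences are. It also takes the weights as given, while a scheduler learns them from the data that enter the bound. Other analyses replace $d$ by Rademacher or localized complexities, but they still add a term for the hypothesis class.

We show that no such term is needed, because the newest unlabeled sample already acts as a ghost sample inside the empirical divergence. What remains is the cost of choosing the weights, and we determine that cost up to absolute constants. Our results assume a bounded metric loss and a newest sample independent of the history. The contributions are as follows.

- We prove (1) for arbitrary classes, with the same coefficients, a smaller joint error and no dimension term (Theorem 4.1).
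- We give a bound that is uniform over any family $W$ of task mixtures and whose remainder depends only on $W$, $m$ and $\delta$. The history may be arbitrary, and the class may be learned from it (Theorem 4.2).
- For binary classification, we prove a matching lower bound for every $W$ (Theorem 4.3). We compute the resulting rate for common schedulers (Proposition 4.4).
- Under Lipschitz and bounded-gradient conditions, we extend the bound to a representation adapted by one gradient step on the newest sample (Theorem 5.2).

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 presents the bounds, Section 5 applies them to learning procedures, and Section 6 concludes. The proofs follow in the Supplementary material.

## 2. Related work

### 2.1. Dynamic transfer learning

Analyses of gradual adaptation accumulate shifts along a path of tasks (Kumar et al., 2020; Wang et al., 2022; Huang et al., 2026). Wu and He (2022) allow all pairs of time stamps, building on the static theory of Ben-David et al. (2010). That theory has been refined through Rademacher complexity (Mansour et al., 2009; Zhang et al., 2019), localization (Zhang et al., 2020; Wang and Mao, 2024), and mixtures of sources (Wen et al., 2020; Pernes and Cardoso, 2020). Weighted learning under drift is studied by Awasthi et al. (2023) and Brock and Nagler (2026). These refinements control the sampling error through the complexity of the hypothesis class. Our remainder depends on the scheduler instead.

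### 2.2. Error estimation with unlabeled data

Ghost samples go back to Vapnik and Chervonenkis (1971). Bartlett et al. (2002) use the maximal discrepancy between two halves of a sample as a complexity penalty. Kääriäinen (2005) bounds errors through disagreement on unlabeled data. Rosenfeld and Garg (2023) bound the error of a given classifier under shift, using held-out data and an assumption on a learned critic.

Our argument for fixed weights is an elementary relative of these ideas. It holds for all hypotheses at once and uses the training error. The main technical work concerns learned weights. There we use a fractional domination theorem for digraphs (Harutyunyan et al., 2018) and a parameter related to the convexified packing numbers of Artstein et al. (2004).

## 3. Preliminaries

### 3.1. Notation

Let $\mathcal H$ be a class of functions $\mathcal X\to\mathcal Y$. The loss $\mathcal L$ is a metric on $\mathcal Y$ with values in $[0,1]$, such as the zero-one loss for any number of labels. We assume the usual measurability conditions. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

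Write $n=N+1$ and $T=\mathcal D_{N+1}$. Task $i$ has $m$ examples, with empirical input distribution $\hat{\mathcal D}_i$. Its expected and empirical errors are $\epsilon_i$ and $\hat\epsilon_i$. We also write $\hat T=\hat{\mathcal D}_{N+1}$ and $\epsilon_T=\epsilon_{N+1}$. As in (1), $\hat\epsilon_i$ refers to the labels of the historical examples, whether or not they are observed.

The *history* consists of all data at time stamps $0,\dots,N$. Throughout, we assume:

**(F)** Given the history, the $m$ newest inputs are i.i.d. from the input marginal of $T$.

A *schedule* is a probability vector $\pi$ on $\{0,\dots,N\}$, and $e_i$ is the schedule concentrated at $i$. Put $\hat{\mathcal D}_\pi=\sum_i\pi_i\hat{\mathcal D}_i$ and $\hat\epsilon_\pi=\sum_i\pi_i\hat\epsilon_i$. Let $\mathcal G=\{x\mapsto\mathcal L(h(x),h'(x)):h,h'\in\mathcal H\}$, and write $Pg$ for the mean of $g$ under $P$. Define

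$$d_{\mathcal G}(P,Q)=2\sup_{g\in\mathcal G}|Pg-Qg|,\qquad \hat d_{ij}=d_{\mathcal G}(\hat{\mathcal D}_i,\hat{\mathcal D}_j).$$

For binary classification, $d_{\mathcal G}$ is the $\mathcal H\Delta\mathcal H$-divergence. For $b\ge1$ we also use the one-sided quantities

$$\hat\Delta_b(\pi)=\sup_{g\in\mathcal G}\big(\hat Tg-b\,\hat{\mathcal D}_\pi g\big),\qquad \hat\Delta(\pi)=\hat\Delta_1(\pi)\le\tfrac12d_{\mathcal G}(\hat{\mathcal D}_\pi,\hat T).$$

The ideal joint errors are

$$\lambda_i=\inf_{h\in\mathcal H}\big(\epsilon_T(h)+\epsilon_i(h)\big)\le\lambda,\qquad \hat\lambda(\pi)=\inf_{h\in\mathcal H}\big(\epsilon_T(h)+\hat\epsilon_\pi(h)\big).$$

Meta-pair weights $w_{ij}\ge0$, for $0\le i<j\le N+1$, sum to one and induce the schedule $\pi^w_i=\sum_{j>i}w_{ij}$. The coefficients in (1) are $\eta_{ij}=\frac12$ for $j\le N$ and $\eta_{i,N+1}=\frac12(1+\sum_{k<i}w_{ki}/w_{i,N+1})$. Multiplying them out, the sum in (1) becomes

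$$B_w(h)=\sum_{i<j}w_{ij}\Big(\hat\epsilon_i(h)+\tfrac12\hat d_{ij}+\tfrac12\hat d_{j,N+1}\Big).\tag{2}$$

### 3.2. Problem definition

A scheduler selects $\pi$ from a nonempty family $W$ after seeing all the data. We ask how much must be added to the empirical terms so that the bound survives this choice.

**Definition 3.1.** *(Optimal Remainder) Consider binary classes of VC dimension at most $d$, tasks with $\lambda=0$, and independent i.i.d. samples of size $m$. Let $r^*(W,d,m,\delta)$ be the infimum of all $r\ge0$ such that, in every such problem, with probability at least $1-\delta$,*

$$\epsilon_T(h)\le\hat\epsilon_\pi(h)+\tfrac12d_{\mathcal G}(\hat{\mathcal D}_\pi,\hat T)+r\qquad\text{for all }h\in\mathcal H,\ \pi\in W.$$

Since $\lambda=0$ here, a lower bound on $r^*$ applies whatever multiple of $\lambda$ a bound contains. Theorems 4.1 and 4.2 do not assume $\lambda=0$.

## 4. Theoretical analysis

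### 4.1. Generalization error bound

The first theorem keeps the form of (1).

**Theorem 4.1.** *(Dimension-Free Error Bound) Let $\mathcal H$ be any fixed class and let $p$ be a fixed schedule. Assume (F), and assume that each historical sample is i.i.d. from its task. Different historical samples may be dependent. With probability at least $1-\delta$, for all $h\in\mathcal H$ and all meta-pair weights $w$,*

$$\epsilon_T(h)\le B_w(h)+\sum_{i=0}^N\pi_i^w\lambda_i+\sqrt{\frac{2\big(\mathrm{KL}(\pi^w\|p)+\log(2/\delta)\big)}{m}}.$$

For weights fixed in advance, the choice $p=\pi^w$ gives

$$\epsilon_T(h)\le B_w(h)+\lambda+\sqrt{2\log(2/\delta)/m},\tag{3}$$

which implies (1). For learned weights, the uniform $p$ makes the KL term at most $\log n$.

The divergence of a mixture can be much smaller than the average of the pairwise divergences. A scheduler that exploits this can also overfit the newest sample more severely. The following quantity measures how much.

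Call a function $f(\pi)=a-\langle\pi,q\rangle$, with $a\in\mathbb R$ and $q\in[0,1]^n$, a *score*. Schedules $\pi^1,\dots,\pi^J$ are *$t$-separated* if there are scores $f_1,\dots,f_J$ such that

$$f_j(\pi^j)>f_l(\pi^j)+t\qquad\text{for all }j\ne l.\tag{4}$$

In the language of Gneiting and Raftery (2007), the scores form a proper scoring rule with gap $t$ on these schedules. Let $M(W,t)\ge1$ be the largest size of a $t$-separated subset of $W$. The *schedule entropy* is

$$E_W(m)=\inf_{t>0}\big\{mt^2+\log M(W,t)\big\}.$$

It involves neither the hypothesis class nor the tasks.

**Theorem 4.2.** *(Error Bound for Learned Schedules) Assume (F). The historical examples and their labels may be arbitrary, and $\mathcal H$ and $W$ may depend on the history.*

*(a) With probability at least $1-\delta$, for all $h\in\mathcal H$ and $\pi\in W$,*

$$\epsilon_T(h)\le\hat\epsilon_\pi(h)+\hat\Delta(\pi)+\hat\lambda(\pi)+\sqrt{\frac{2\big(E_W(m)+\log(2/\delta)\big)}{m}}.$$

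*(b) Fix $b\ge1$ and $t>0$. With probability at least $1-\delta$, for all $h\in\mathcal H$ and $\pi\in W$,*

$$\epsilon_T(h)\le2b\big(\hat\epsilon_\pi(h)+\hat\lambda(\pi)+t\big)+2\hat\Delta_b(\pi)+\frac{2\log\big(2M(W,t)/\delta\big)}{m}.$$

Part (b) trades larger coefficients for a faster remainder, of order $\log(2|W|/\delta)/m$ for finite $W$. Both parts allow pseudo-labels computed from the history, in which case $\hat\epsilon_\pi$ and $\hat\lambda$ refer to those labels.

For a fixed class and independent i.i.d. samples with true labels, $\hat\lambda$ is controlled by the $\lambda$ of (1). With probability at least $1-\delta$,

$$\sup_\pi\hat\lambda(\pi)\le2\lambda+\log(1/\delta)/m.\tag{5}$$

### 4.2. Optimality of the remainder

The schedule entropy gives the correct cost for every family of schedules, unless the VC dimension is smaller.

**Theorem 4.3.** *(Optimal Remainder) There is an absolute constant $\delta_0>0$ such that, for every nonempty $W$, all $d,m\ge1$ and all $0<\delta\le\delta_0$,*

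$$r^*(W,d,m,\delta)\asymp\min\Bigg\{1,\sqrt{\frac{\min\{d,E_W(m)\}+\log(1/\delta)}{m}}\Bigg\}.$$

To interpret $M$, equip schedules with the total variation distance. Let $P(W,t)$ be the largest number of points of $W$ with pairwise distances greater than $t$. Let $C(W,t)$ be the largest number of points of $W$ such that each is at distance greater than $t$ from the convex hull of the others.

**Proposition 4.4.** *For every $t>0$,*

$$C(W,t)\le M(W,t)\le\min\big\{P(W,t),\ \lceil2/t\rceil\,C(W,t/2)\big\}.$$

*In particular, $E_W(m)\le m$. For $n,m\ge2$, the schedule entropy has the following orders.*

| Family $W$ | Order of $E_W(m)$ |
|---|---|
| One schedule | $0$ |
| Single time stamps $e_0,\dots,e_N$ | $\min\{m,\log n\}$ |
| Uniform on the last $l$ time stamps, $1\le l\le n$ | $\min\{m,\ \log n,\ \log m+\log\log(en)\}$ |
| All mixtures of at most $s$ time stamps, $2\le s\le n$ | $\min\{m,\ s\log(en/s)+s\log(e+m/s)\}$ |

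By (2) and the triangle inequality, $\min_wB_w(h)=\min_i(\hat\epsilon_i(h)+\frac12\hat d_{i,N+1})$. Learning the meta-pair weights therefore corresponds to the second row, and the $\log n$ in Theorem 4.1 is necessary for unrestricted classes. The last row shows that, for such classes, even tuning one mixing weight between two tasks costs order $\sqrt{\log m/m}$.

### 4.3. Connection to existing bounds

The same remainder serves other discrepancy measures.

**Corollary 4.5.** *If every $g\in\mathcal G$ is $K$-Lipschitz, Theorem 4.2(a) holds with $\hat\Delta(\pi)$ replaced by $K$ times the Wasserstein-1 distance between $\hat{\mathcal D}_\pi$ and $\hat T$. If every $g\in\mathcal G$ has norm at most $K$ in a reproducing kernel Hilbert space, it holds with $K$ times their maximum mean discrepancy.*

Indeed, both quantities are at least $\hat\Delta(\pi)$ by their dual definitions. We now compare with earlier results.

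- **VC bounds.** For $N=0$, (3) is the empirical form of the bound of Ben-David et al. (2010), with the VC terms for both the training error and the divergence removed. The training error and the divergence must be computed on the same source inputs.
- **Other discrepancies.** Corollary 4.3 of Wu and He (2022) has a separate complexity term for each discrepancy. The Wasserstein bounds of Redko et al. (2017) require a sample size that depends on the input dimension. Corollary 4.5 needs neither.
- **Rademacher bounds.** Let $N=0$ and let $\mathcal H$ contain all measurable binary functions on $[0,1]$. Suppose both tasks have label $0$, mass $1-\rho$ at the origin, and the remaining mass uniform. Some $h$ has training error $0$ and target error $\rho$, while $\frac12\hat d_{01}\to\rho$. Thus (3) is asymptotically an equality. A Rademacher remainder stays of order $\rho$ for all $m$.

The richness of $\mathcal H$ still matters, through the observed divergence. If $\hat T'$ is an independent copy of $\hat T$ and $\pi$ is fixed, the triangle inequality gives $\mathbb E\,d_{\mathcal G}(\hat T,\hat T')\le2\,\mathbb E\,d_{\mathcal G}(\hat{\mathcal D}_\pi,\hat T)$. So the two-sided empirical divergence already contains a maximal discrepancy penalty, and earlier bounds charge for it again.

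For a fixed class, removing a Rademacher term can therefore turn a nonvanishing remainder into a vanishing one while changing the whole bound by only a constant factor. For a representation learned from the history, Theorem 4.2 also avoids any term for the family from which that representation was selected.

## 5. Methodology

Theorem 4.2 supports a procedure with three stages, modeled on the L2S framework of Wu and He (2022).

- **Meta-training.** Use the history in any way to produce pseudo-labels, a representation, a class $\mathcal H$ of predictors on that representation, and a family $W$.
- **Scheduling.** After receiving the newest inputs, choose $h\in\mathcal H$ and $\pi\in W$ to make $\hat\epsilon_\pi(h)+\hat\Delta(\pi)$ small.
- **Meta-testing.** Predict with $h$. Theorem 4.2 applies to the selected pair without held-out data.

The scheduling cost disappears if the predictor is charged for its worst historical error.

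**Proposition 5.1.** *Under the assumptions of Theorem 4.2, with probability at least $1-\delta$, for all $h,h'\in\mathcal H$ and all schedules $\pi$,*

$$\epsilon_T(h)\le\max_i\hat\epsilon_i(h)+\hat\Delta(\pi)+\epsilon_T(h')+\max_i\hat\epsilon_i(h')+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

The class cannot be allowed to depend arbitrarily on the newest sample. For atomless tasks with label $0$, take the zero function and the indicator of all unobserved points. This class has zero empirical divergence, yet its second member has error one.

One gradient step, as used at meta-test time, is permissible. Let $\mathcal H_\theta=\{h_{\theta,f}:f\in\mathcal F\}$, where the representation parameter $\theta$ lies in a separable Hilbert space and $\mathcal F$ is any set of prediction heads. For the meta-pair $(k,N+1)$ and the newest inputs $x_1,\dots,x_m$, consider

$$\hat\theta_k=\bar\theta-\beta\Big(v_k+\frac1m\sum_{l=1}^mG_k(x_l)\Big).$$

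Here $\beta>0$ is fixed, and $\bar\theta$, $v_k$ and $G_k$ may depend on the history. A gradient step on a training loss plus a domain-classification loss has this form when the domain classifier is determined by the history.

**Theorem 5.2.** *(Meta-Learning Error Bound) Assume (F). Suppose that $\|G_k(x)\|\le G$ and $\mathcal L(h_{\theta,f}(x),h_{\theta',f}(x))\le K\|\theta-\theta'\|$ for all arguments. With probability at least $1-\delta$, for all $k\le N$ and $h\in\mathcal H_{\hat\theta_k}$,*

$$\epsilon_T(h)\le\hat\epsilon_k(h)+\hat\Delta(e_k)+\hat\lambda(e_k)+(1+24\beta KG)\sqrt{\frac{\log(2n/\delta)}m},$$

*where $\hat\Delta$ and $\hat\lambda$ are computed for $\mathcal H_{\hat\theta_k}$.*

The meta-learning bound of Wu and He (2022, Theorem 4.2) concerns a different, supervised update, so the two statements are not directly comparable. Its remainder contains the VC dimension and a sum of $n$ gradient terms that does not decay with $m$.

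## 6. Conclusion

When the newest sample is independent of the history, the meta-pair bound for dynamic transfer learning needs no hypothesis complexity term. Learned schedules incur a cost given by the schedule entropy. For binary classification, the smaller of this entropy and the VC dimension determines the optimal additive remainder for every family of schedules.

As in earlier work, the ideal joint error cannot be observed without target labels. The supremum defining the divergence must also be computed or bounded from above. We make no computational or experimental claims.

## Supplementary material

### A. Two basic inequalities

Define

$$\Phi(\pi)=\sup_{g\in\mathcal G}\big(Tg-\hat{\mathcal D}_\pi g\big).$$

This compares the true target with the empirical history, so it is a function of the history alone.

For $g=\mathcal L(h,h')$, the triangle inequality gives

$$\epsilon_T(h)\le\epsilon_T(h')+Tg,\qquad \hat{\mathcal D}_\pi g\le\hat\epsilon_\pi(h)+\hat\epsilon_\pi(h').\tag{6}$$

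Taking the infimum over $h'$, we obtain for all $h$ and $\pi$

$$\epsilon_T(h)\le\hat\epsilon_\pi(h)+\hat\lambda(\pi)+\Phi(\pi).\tag{7}$$

Now condition on the history and fix $\pi$. For $\gamma>0$, choose $g$ within $\gamma$ of the supremum defining $\Phi(\pi)$. Then $\Phi(\pi)-\hat\Delta(\pi)\le Tg-\hat Tg+\gamma$, and $g$ does not depend on the newest sample. Hoeffding's lemma and $\gamma\downarrow0$ give

$$\mathbb E\big[e^{s(\Phi(\pi)-\hat\Delta(\pi))}\mid\text{history}\big]\le e^{s^2/(8m)}\qquad(s\ge0).\tag{8}$$

### B. Proof of Theorem 4.1

Put $X_i=\Phi(e_i)-\hat\Delta(e_i)+\hat\lambda(e_i)-\lambda_i$. By (7), for every $h$,

$$\epsilon_T(h)\le\hat\epsilon_i(h)+\tfrac12\hat d_{i,N+1}+\lambda_i+X_i.\tag{9}$$

If a fixed $h_i$ attains $\lambda_i$ within $\gamma$, then $\hat\lambda(e_i)-\lambda_i\le\hat\epsilon_i(h_i)-\epsilon_i(h_i)+\gamma$. Hence $\mathbb Ee^{s(\hat\lambda(e_i)-\lambda_i)}\le e^{s^2/(8m)}$ for $s\ge0$. This variable depends only on the history, so (8) gives $\mathbb Ee^{sX_i}\le e^{s^2/(4m)}$. Therefore $\Pr(X_i>x)\le e^{-mx^2}$ for $x\ge0$, and

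$$\mathbb E\,e^{m(X_i)_+^2/2}\le1+\int_1^\infty y^{-2}\,dy=2.$$

By Markov's inequality, $\sum_ip_ie^{m(X_i)_+^2/2}\le2/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality and the change of measure used in PAC-Bayesian analysis (McAllester, 2003) give, for every $\pi$,

$$\frac m2\Big(\sum_i\pi_i(X_i)_+\Big)^2\le\sum_i\pi_i\frac m2(X_i)_+^2\le\mathrm{KL}(\pi\|p)+\log\frac2\delta.$$

Average (9) with the weights $w_{ij}$ and use $\hat d_{i,N+1}\le\hat d_{ij}+\hat d_{j,N+1}$. By (2), this proves the theorem. ∎

### C. Proof of Theorem 4.2

The following lemma is the fractional domination bound of Harutyunyan et al. (2018). We include a short proof.

**Lemma C.1.** *Let "covers" be a reflexive relation on a finite set $V$. Suppose that every subset in which no element covers another has size at most $M$. Then there is a distribution $\mu$ on $V$ such that $\mu\{v:v\text{ covers }\pi\}\ge1/(2M)$ for every $\pi\in V$.*

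*Proof.* Join two distinct elements if either covers the other. This graph has independence number at most $M$. By the theorem of Motzkin and Straus (1965), its adjacency matrix $A$ satisfies $\nu^\top(I+A)\nu\ge1/M$ for every distribution $\nu$. For independent $v,\pi\sim\nu$, symmetry then gives $\Pr(v\text{ covers }\pi)\ge1/(2M)$. So for every $\nu$, some $v$ covers a set of $\nu$-mass at least $1/(2M)$. The minimax theorem yields $\mu$. ∎

**Part (a).** Condition on the history and fix $t>0$. Write $M=M(W,t)$, which is finite by Proposition 4.4. Take finite sets $V\subseteq W$ and $\mathcal G_0\subseteq\mathcal G$.

Each $g$ defines a score $f_g(\pi)=Tg-\sum_i\pi_i\hat{\mathcal D}_ig$. For $v\in V$, let $g_v$ maximize $f_g(v)$ over $\mathcal G_0$. Say that $v$ covers $\pi$ if

$$f_{g_v}(\pi)\ge f_{g_\pi}(\pi)-t.$$

A set in which no element covers another satisfies (4), so it has at most $M$ elements. Let $\mu$ be given by Lemma C.1. It does not depend on the newest sample.

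Set $u=\sqrt{\log(2M/\delta)/(2m)}$, and call $v$ *bad* if $\hat Tg_v<Tg_v-u$. By Hoeffding's inequality, each $v$ is bad with probability at most $\delta/(2M)$. By Markov's inequality, the bad elements have $\mu$-mass less than $1/(2M)$ with probability at least $1-\delta$. On this event, every $\pi\in V$ is covered by some $v$ that is not bad, and so

$$\hat\Delta(\pi)\ge f_{g_v}(\pi)-u\ge\max_{g\in\mathcal G_0}f_g(\pi)-t-u.$$

For any $\gamma>0$, we can choose $\mathcal G_0$ so that this maximum is at least $\Phi(\pi)-\gamma$ on $V$. Let $\gamma\downarrow0$, and then let $V$ increase to a countable dense subset of $W$. The failure events increase in both limits, and $\Phi$ and $\hat\Delta$ are continuous. Thus, with probability at least $1-\delta$,

$$\Phi(\pi)\le\hat\Delta(\pi)+t+u\qquad\text{for all }\pi\in W.$$

By Cauchy–Schwarz, $(t+u)^2\le\frac3{2m}\big(mt^2+\log M+\log(2/\delta)\big)$. Choose $t$ with $mt^2+\log M\le E_W(m)+\frac13\log(2/\delta)$ and apply (7).

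**Part (b).** Repeat the argument with the scores $f_g(\pi)=Tg/(2b)-\hat{\mathcal D}_\pi g$. Call $v$ bad if $\hat Tg_v<\frac12Tg_v-u$, where now $u=\log(2M/\delta)/m$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb Ee^{-m\hat Tg}\le e^{-mTg/2}$. Each $v$ is therefore bad with probability at most $e^{-mu}=\delta/(2M)$. We obtain, with probability at least $1-\delta$,

$$\tfrac12Tg-b\,\hat{\mathcal D}_\pi g\le\hat\Delta_b(\pi)+bt+u\qquad\text{for all }g\in\mathcal G,\ \pi\in W.$$

Combining this with (6) proves (b). ∎

**Proof of (5).** Let $h^*$ attain $\lambda$, and put $Y=\sum_{i\le N}\hat\epsilon_i(h^*)$. Then $\hat\lambda(\pi)\le\epsilon_T(h^*)+Y$ for every $\pi$. Independence and the inequality $e^z\le1+2z$ on $[0,1]$ give $\mathbb Ee^{mY}\le e^{2m\mathbb EY}$. Markov's inequality completes the proof. ∎

### D. Proof of Theorem 4.3

**Upper bound.** Clearly $r^*\le1$. When $\lambda=0$, we have $\hat\lambda\equiv0$ almost surely, so Theorem 4.2(a) gives the bound involving $E_W(m)$. The class $\mathcal G$ has VC dimension $O(d)$. The uniform VC inequality (Devroye and Lugosi, 2001) therefore gives $\sup_g|Tg-\hat Tg|\lesssim\sqrt{(d+\log(1/\delta))/m}$ with probability at least $1-\delta$. With (7), this gives the bound involving $d$.

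**A binomial estimate.** There are absolute constants $c_0\in(0,1)$ and $C_0>0$ such that

$$\Pr\big(\mathrm{Bin}(m,p)\le m(p-u)\big)\ge c_0e^{-C_0mu^2}\qquad(0.5\le p\le0.9,\ \ 0\le u\le0.1).\tag{10}$$

To verify this standard fact, let $A$ be the event, and let $P$ and $P'$ be the binomial laws with parameters $p$ and $p-u$. The probability $P'(A)$ is bounded below by an absolute constant. This follows from Berry–Esseen for large $m$ and from $P'(\{0\})\ge10^{-m}$ for the remaining $m$. Also $\mathrm{KL}(P'\|P)\le mu^2/(p(1-p))\le12mu^2$. Data processing gives $P'(A)\log(1/P(A))\le12mu^2+\log2$, which implies (10).

**The confidence term.** Take two points $x_0,x_1$, both labeled $0$, and $\mathcal H=\{0,\mathbf 1_{\{x_1\}}\}$. All historical tasks are concentrated at $x_0$, and $T$ is uniform. For $h=\mathbf 1_{\{x_1\}}$ and any schedule, the inequality in Definition 3.1 reads $\frac12\le\hat T(x_1)+r$. By (10), for $\delta\le(c_0/2)^2$,

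$$r^*\ge\min\Big\{0.1,\sqrt{\frac{\log(c_0/(2\delta))}{C_0m}}\Big\}\gtrsim\min\Big\{1,\sqrt{\frac{\log(1/\delta)}m}\Big\}.\tag{11}$$

**The scheduling term.** Let $k=\min\{d,E_W(m)\}\le m$. It remains to show $r^*\gtrsim\sqrt{k/m}$. By (11), we may assume that $k$ exceeds a large absolute constant.

Put $t=\sqrt{k/(2m)}<1$. The definition of $E_W$ gives $\log M(W,t)\ge k/2$. We can therefore choose $J=\lfloor e^{k/5000}\rfloor$ schedules $\pi^j\in W$ and scores $f_j(\pi)=a_j-\langle\pi,q_j\rangle$ satisfying (4). That condition forces $|a_j-a_l|\le1$. After a common shift, we may assume $a_j\in[0,1]$.

*Construction.* Let $\mathcal X$ be the disjoint union of $\{0,\dots,N\}\times[0,1]$ and $\{0,1\}^J$, with all labels equal to $0$. Task $i\le N$ is uniform on $\{i\}\times[0,1]$. The target is supported on the cube and has independent coordinates with means $p_j=0.8+a_j/10$. Let $\mathcal H=\{h_0,\dots,h_J\}$, where $h_0=0$ and

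$$h_j(i,z)=\mathbf 1\{z<q_{j,i}/10\},\qquad h_j(x)=x_j\quad\text{for }x\in\{0,1\}^J.$$

Then $\lambda=0$, and the VC dimension is at most $\log_2(J+1)\le d$.

*Three events.* The variables $\xi_j=\hat Th_j-p_j$, for $1\le j\le J$, are independent. Let $j^*$ be the first index minimizing $\xi_j$, and set $\pi=\pi^{j^*}$. Let $\kappa_i$ be the Kolmogorov distance between the sample of task $i$ and the uniform law, and put $\kappa=\sum_i\pi_i\kappa_i$. Choose an absolute constant $c_1\in(0,0.1]$ with $C_0c_1^2\le10^{-4}$. For large $k$, each of the following events has probability at least $0.9$.

1. $\max_j|\xi_j|\le t/50$. By Hoeffding's inequality, this fails with probability at most $2Je^{-k/2500}$.
2. $\xi_{j^*}\le-c_1\sqrt{k/m}$. By (10) and independence, this fails with probability at most $\exp(-Jc_0e^{-k/10000})$.
3. $\kappa\le t/50$. The inequality $\Pr(\kappa_i>x)\le2e^{-2mx^2}$ (Massart, 1990) gives $\mathbb E\kappa_i\le2/\sqrt m$. Since $j^*$ is independent of the history, $\mathbb E\kappa\le2/\sqrt m$ as well. Markov's inequality bounds the failure probability by $100\sqrt{2/k}$.

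*The empirical divergence.* Suppose all three events occur. For $j\ge1$, put $Z_j=\hat Th_j-\hat{\mathcal D}_\pi h_j$. Then

$$\big|Z_j-0.8-f_j(\pi)/10\big|\le t/25.$$

Since $f_j\ge-1$, every $Z_j$ is at least $0.66$. By (4), $Z_{j^*}-Z_j>t/10-2t/25>0$ for $j\ne j^*$.

The other nonzero members of $\mathcal G$ are the disagreement indicators of $h_j$ and $h_l$ with $j,l\ge1$. Such an indicator has $\hat T$-mean at most $(1-\hat Th_j)+(1-\hat Th_l)\le0.44$. Its $\hat{\mathcal D}_\pi$-mean is at most $0.1+\kappa\le0.12$. The two means therefore differ by at most $0.44$, and it follows that $\frac12d_{\mathcal G}(\hat{\mathcal D}_\pi,\hat T)=Z_{j^*}$.

Consequently, with probability at least $0.7$,

$$\epsilon_T(h_{j^*})-\hat\epsilon_\pi(h_{j^*})-\tfrac12d_{\mathcal G}(\hat{\mathcal D}_\pi,\hat T)=-\xi_{j^*}\ge c_1\sqrt{k/m}.$$

Together with (11), this proves the theorem with $\delta_0=(c_0/2)^2$. ∎

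### E. Proof of Proposition 4.4

**General inequalities.** Scores are 1-Lipschitz in total variation. Adding (4) for $(j,l)$ and $(l,j)$ gives $\mathrm{TV}(\pi^j,\pi^l)>t$. Thus $M\le P$. In particular $M(W,1)=1$, and so $E_W(m)\le m$.

Suppose each $\pi^l$ is farther than $t$ from the convex hull of the others. By the minimax theorem, there is $q_l\in[0,1]^n$ with $\langle\pi^j-\pi^l,q_l\rangle>t$ for all $j\ne l$. The scores $f_l(\pi)=\langle\pi^l-\pi,q_l\rangle$ satisfy (4). Thus $C\le M$.

Conversely, assume (4). The numbers $f_j(\pi^j)$ are values of the 1-Lipschitz function $\max_lf_l$, so they lie in an interval of length one. Divide it into $\lceil2/t\rceil$ pieces of length at most $t/2$. For distinct $j,l$ in the same piece,

$$f_l(\pi^l)\ge f_j(\pi^j)-t/2>f_l(\pi^j)+t/2.$$

Hence $\pi^l$ is farther than $t/2$ from the convex hull of the other schedules in its piece. Each piece therefore contains at most $C(W,t/2)$ schedules.

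**One schedule and single time stamps.** For one schedule, $M=1$. For single time stamps, the scores $f_j(\pi)=\pi_j$ show that $M=n$ for all $t<1$. This gives the first two rows.

**Windows.** Number the time stamps backward as $1,\dots,n$. Windows of lengths $l<l'$ are at distance $1-l/l'\le\log(l'/l)$. Hence $M\le\min\{n,1+(\log n)/t\}$. The choices $t\downarrow0$, $t=m^{-1/2}$ and $t=1$ give the upper bound.

For the lower bound, $t\ge1/4$ gives $mt^2\ge m/16$, so let $t<1/4$. We use two separated families.

- For the window of length $2^j$, $j\ge1$, take as score the mass on positions $(2^{j-1},2^j]$. Each such window gives its own score the value $1/2$ and every other score at most $1/4$. Thus $M\ge\lfloor\log_2n\rfloor$.
- With $\pi_{n+1}=0$, the score $(\pi_l-\pi_{l+1})/2$ equals $1/(2l)$ on the window of length $l$ and vanishes on all other windows. Thus $M\ge L$ for every integer $L\le n$ with $t<1/(2L)$. In particular, $M\ge2$.

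These give $\log M\gtrsim\log\log(en)$. Considering $t\ge m^{-1/4}$ and $t<m^{-1/4}$ separately, they also give $mt^2+\log M\gtrsim\min\{\log n,\log m\}$. The third row follows.

**Sparse mixtures.** A volume bound on each support gives $P(W,t)\le\binom ns(1+1/t)^s$. The choices $t=\sqrt{s/m}$ and $t=1$ prove the upper bound.

For the lower bound, we may assume $t\le10^{-4}$, since otherwise $mt^2\gtrsim m$. Put $r=\lfloor s/2\rfloor\ge s/3$, and fix $s$ coordinates numbered $1,\dots,s$. For $y\in[-1,1]^r$, let $\pi^y$ have the entries $(1+y_i)/s$, followed by the entries $(1-y_i)/s$, and a last entry $1/s$ if $s$ is odd. The function

$$f_y(\pi)=\frac1{2s}\Big(\sum_{i=1}^r(s\pi_i-1)y_i-\frac{\|y\|_2^2}2\Big)$$

is a score, because its linear coefficients lie in $[-\frac12,\frac12]$. Moreover,

$$f_y(\pi^y)-f_{y'}(\pi^y)=\frac{\|y-y'\|_2^2}{4s}.$$

A Euclidean ball of radius $R$ in $\mathbb R^r$ has volume at most $(18R^2/r)^{r/2}$. A maximal subset of the cube with distances greater than $2\sqrt{st}$ therefore has at least $(54t)^{-r/2}$ points. Hence $\log M\ge\frac s{12}\log(1/t)$.

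If $n\ge4s$, there are $\exp(\Omega(s\log(n/s)))$ subsets of size $s$ whose pairwise intersections have size at most $3s/4$ (Massart, 2007, Lemma 4.10). Their uniform schedules are $t$-separated, with the mass on each subset as its score. Combining the two constructions, for all $n\ge s$,

$$\log M\gtrsim s\log(en/s)+s\log(1/t).$$

If $m\le s$, this already gives $E_W(m)\gtrsim m$. If $m>s$, then either $t<(s/m)^{1/4}$, so that $\log(1/t)\ge\frac14\log(m/s)$, or $mt^2\ge s\sqrt{m/s}\gtrsim s\log(e+m/s)$. This proves the last row. ∎

### F. Proofs for Section 5

**Proposition 5.1.** Condition on the history, and let $\Psi=\sup_g(Tg-\max_i\hat{\mathcal D}_ig)$. Choose $g$ within $\gamma$ of this supremum. For every schedule $\pi$,

$$\hat\Delta(\pi)\ge\hat Tg-\max_i\hat{\mathcal D}_ig\ge\Psi-\gamma-(Tg-\hat Tg).$$

Apply Hoeffding's inequality to this one function and let $\gamma\downarrow0$. With probability at least $1-\delta$, we get $\Psi\le\inf_\pi\hat\Delta(\pi)+\sqrt{\log(1/\delta)/(2m)}$. Now use (6) at each $e_i$. ∎

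**Theorem 5.2.** Condition on the history, and put $\ell=\log(2n/\delta)\ge\log2$. The parameter

$$\theta_k^\circ=\bar\theta-\beta\big(v_k+\mathbb E_{x\sim T}G_k(x)\big)$$

is then deterministic. Write $\Phi_k(\theta)$ and $\hat\Delta_{k}(\theta)$ for $\Phi(e_k)$ and $\hat\Delta(e_k)$ computed with $\mathcal H_\theta$. By (8), with probability at least $1-\delta/(2n)$,

$$\Phi_k(\theta_k^\circ)\le\hat\Delta_k(\theta_k^\circ)+\sqrt{\ell/(2m)}.$$

A variance calculation gives $\mathbb E\|\hat\theta_k-\theta_k^\circ\|\le\beta G/\sqrt m$. Changing one input changes this norm by at most $2\beta G/m$. By the bounded differences inequality, with probability at least $1-\delta/(2n)$,

$$\|\hat\theta_k-\theta_k^\circ\|\le\frac{\beta G(1+\sqrt{2\ell})}{\sqrt m}\le3\beta G\sqrt{\ell/m}.$$

Each disagreement function is $2K$-Lipschitz in $\theta$, so $\Phi_k$ and $\hat\Delta_k$ are $4K$-Lipschitz. A union bound over $k$ gives, with probability at least $1-\delta$,

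$$\Phi_k(\hat\theta_k)\le\hat\Delta_k(\hat\theta_k)+(1+24\beta KG)\sqrt{\ell/m}\qquad\text{for all }k.$$

Inequality (7) is deterministic, so it applies to $\mathcal H_{\hat\theta_k}$ and completes the proof. ∎
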